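# Generic Strong Convergence of the Hybrid Extragradient Viscosity Method for Gradients That Are Strongly Monotone up to Finitely Many Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid extragradient viscosity method of Jaiboon and Kumam treats a variational inequality for $G=A-\gamma f$ over the set $\Theta$ of common solutions of an equilibrium problem, a monotone variational inequality, and countably many fixed point problems. Its analysis rests on a bound $\gamma<\bar\gamma/\alpha$ that makes $G$ strongly monotone. We study the same method, under mild parameter conditions, without monotonicity of $G$ and without an error bound for $\Theta\ne\emptyset$. If $G$ is continuous, quadratically coercive, of linear growth, and of class $(S_+)$, then every orbit is relatively compact in norm. Suppose also that the space is separable and that $G$ is a gradient which is locally strongly monotone up to finitely many directions. Then the whole sequence converges strongly to a stationary point for every linear term outside a meager, Gaussian null set that depends only on $\Theta$ and $G$. When one finite-dimensional space of directions serves everywhere, this set has codimension at least one in each translate of that space. Divergence can occur on a set of codimension one, already for $\gamma=\bar\gamma/\alpha$.

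## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$. For $B:C\to H$ and $F:C\times C\to\mathbb R$, the solution sets of the variational inequality and of the equilibrium problem are

$$
\begin{aligned}
VI(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\},\\
EP(F)&=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.
\end{aligned}\tag{1.1}
$$

The following notions will be used.

(1) $B$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y$. For $\beta>0$, it is *$\beta$-strongly monotone* if this quantity is at least $\beta\|x-y\|^2$, and *$\beta$-inverse-strongly monotone* if it is at least $\beta\|Bx-By\|^2$.

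(2) A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

(3) $G:H\to H$ is of *class $(S_+)$* (see [1]) if $\xi_j\rightharpoonup\xi$ and $\limsup_j\langle G\xi_j,\xi_j-\xi\rangle\le0$ imply $\xi_j\to\xi$. In finite dimensions this is no restriction.

Building on Moudafi's viscosity method [2], Marino and Xu [3] studied the iteration

$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n,\tag{1.2}$$

where $T$ is nonexpansive, $f$ is a contraction, $A$ is strongly positive, and

$$0<\gamma<\bar\gamma/\alpha.\tag{1.3}$$

As in Yamada's hybrid steepest descent method [4], the limit solves a variational inequality over $\operatorname{Fix}(T)$, here for $A-\gamma f$. Equilibrium constraints were added by Plubtieng and Punpaeng [5] and by Colao et al. [6]. Infinite families are handled by the following construction.

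**Definition 1.1** (see [7]). Given nonexpansive mappings $T_i:C\to C$ and weights $\mu_i\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,i}=\mu_iT_iU_{n,i+1}+(1-\mu_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.4}$$

Jaiboon and Kumam [8] combined these ideas with Korpelevich's extragradient step [9]:

$$
\begin{gathered}
u_n\in C,\qquad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=P_C(u_n-\lambda_nBu_n),\\
k_n=\alpha_nu_n+(1-\alpha_n)P_C(u_n-\lambda_nBy_n),\\
x_{n+1}=\epsilon_n(\gamma f(x_n)+b)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)W_nk_n.
\end{gathered}\tag{1.5}
$$

We have displayed a vector $b\in H$. It can be absorbed in $f$, so (1.5) is exactly their scheme. Set

$$
\begin{gathered}
\Theta=\bigcap_{i\ge1}\operatorname{Fix}(T_i)\cap EP(F)\cap VI(C,B),\qquad G=A-\gamma f,\\
S(b)=\{z\in\Theta:\langle Gz-b,x-z\rangle\ge0\ \ \forall x\in\Theta\}.
\end{gathered}\tag{1.6}
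$$

By the *gradient case* we mean that $A$ is self-adjoint and $f=\nabla h$ for some $h\in C^1(H)$. Then $S(b)$ is the set of stationary points of

$$\min_{x\in\Theta}\ \varphi_b(x),\qquad \varphi_b(x)=\tfrac12\langle Ax,x\rangle-\gamma h(x)-\langle b,x\rangle.\tag{1.7}$$

Theorem 3.1 of [8] asserts that $x_n$ converges strongly to the unique point of $S(b)$ when (1.3) holds, $B$ is inverse-strongly monotone, and the parameters satisfy five conditions. One of these conditions needs a correction; see Remark 3.5.

The hypotheses on the constraints and parameters in such theorems can be weakened considerably. Maingé [10] treats monotone Lipschitz mappings $B$. Recently, Sulaver allowed arbitrary weights in $(0,1)$ for $W$-mappings [11] and found sharp thresholds for vanishing resolvent parameters [12]. In all these results the outer mapping $G$ remains strongly monotone.

Less is known beyond (1.3). For convex objectives in finite dimensions, Ogura and Yamada [13] show that the distance to the solution set tends to zero. Attouch and Czarnecki [14] obtain convergence of related convex flows under a condition that ties the parameters to the growth of the constraint function. Iiduka [15] allows a continuous outer mapping, under hypotheses on the generated sequence. Shah and Borkar [16] use the differential inclusion method of Benaïm et al. [17] for a nonconvex problem over finitely many convex sets in $\mathbb R^d$. They obtain convergence to the stationary set under a Sard-type hypothesis.

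In this paper we prove norm convergence of the whole sequence (1.5) for nonconvex problems in infinite dimensions. No smoothness, semialgebraicity, or error bound is required of $\Theta$. Conditions (G1)–(G4) and (i)–(iv) below are stated in Sections 2 and 3.

- Under the growth, coercivity, and $(S_+)$ conditions (G1)–(G3) and the parameter conditions (i)–(iv), every orbit is relatively compact (Theorem 3.1). The corrected theorem of [8] follows (Corollary 3.4).
- Suppose in addition that $H$ is separable, that we are in the gradient case, and that the local condition (G4) holds. Then $\{x_n\}$ converges strongly for all $b$ outside a meager, Gaussian null set (Theorem 3.2). For strongly positive $A$ and a compact $C^1$ gradient $f$ of sublinear growth, this applies to every $\gamma>0$. In $\mathbb R^d$ the exceptional set has $\sigma$-finite $(d-1)$-dimensional measure.
- For convex objectives, bounded $\Theta$, and $b\notin G(\Theta)$, the exceptional set is exact (Theorem 3.3). In particular, codimension one cannot be improved (Example 3.8).

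To our knowledge these three results are new. We do not claim novelty for the parameter conditions, which follow the pattern of [10–12]. Once compactness is known, the passage to limit curves and the level-crossing argument follow [17, 18]. The analysis of the exceptional set uses Minty's parametrization [19] and a finite-dimensional reduction in the spirit of Smale [20]. Its precedents are Zajíček's theorem on the points where a monotone operator is multivalued [21] and the study of generic linear perturbations by Drusvyatskiy and Lewis [22].

## 2. Preliminaries

We write $d(x,K)$ for the distance from $x$ to $K$, and $\mathcal H^s$ for $s$-dimensional Hausdorff measure. A *continuum* is a nonempty compact connected set. It is *nondegenerate* if it has more than one point. For a nonempty closed convex set $K$, $x\in H$, and $y\in K$,

$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad \|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2.\tag{2.1}$$

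The bifunction is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $A$ be bounded and linear, $\gamma>0$, and $f:H\to H$. In place of (1.3) we consider the following conditions on $G=A-\gamma f$:

(G1) $f$ is continuous and $\sup_x\|f(x)\|/(1+\|x\|)<\infty$;

(G2) $\langle Gx,x\rangle\ge c_0\|x\|^2-c_1$ on $H$ for some $c_0,c_1>0$;

(G3) $G$ is of class $(S_+)$;

(G4) each point of $\Theta$ is the center of a closed ball $O$ for which there are a finite-dimensional subspace $E$ and $c,\ell>0$ such that, for all $x,y\in\Theta\cap O$,

$$\langle Gx-Gy,x-y\rangle\ge c\|x-y\|^2-\ell\|P_E(x-y)\|^2.\tag{2.2}$$

These conditions are unaffected when $G$ is replaced by $G-b$. If (2.2) holds on all of $H$, then (G3) follows, because $P_E$ is compact. In the setting of (1.3), all four conditions hold with $E=\{0\}$.

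**Lemma 2.1** (see [23, 24]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $u=J_rx\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The set $EP(F)$ is closed and convex, and*

$$\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2\qquad\forall p\in EP(F).$$

*Moreover, if $w\in C$ and $F(y,w)\le0$ for all $y\in C$, then $w\in EP(F)$.*

For monotone Lipschitz $B$, the lemma applies to the bifunction $\langle Bx,y-x\rangle$. Thus $VI(C,B)$ is closed and convex, and it contains every $w\in C$ with $\langle By,y-w\rangle\ge0$ for all $y\in C$.

**Lemma 2.2** (see [25]). *If $T:C\to C$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $\xi_j\in C$, $\xi_j\rightharpoonup w$, and $\xi_j-T\xi_j\to0$, then $Tw=w$.*

**Lemma 2.3** (see [11]). *Let $\omega_i=\mu_1\cdots\mu_i(1-\mu_i)$. For $x\in C$ and $p\in\bigcap_i\operatorname{Fix}(T_i)$,*

$$\|W_nx-p\|^2\le\|x-p\|^2-\sum_{i=1}^n\omega_i\|T_iU_{n,i+1}x-x\|^2.$$

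*Proof.* Put $a_i=\|x-p\|^2-\|U_{n,i}x-p\|^2$, so that $a_{n+1}=0$. Expanding the convex combination in (1.4) gives $a_i\ge\mu_ia_{i+1}+\mu_i(1-\mu_i)\|T_iU_{n,i+1}x-x\|^2$. Now iterate from $i=1$. □

The next lemma is a variant of Maingé's subsequence technique [26].

**Lemma 2.4.** *Let $\{a_n\}\subset\mathbb R$ be bounded with $\limsup_n(a_{n+1}-a_n)\le0$, and put $\bar a=\limsup_na_n$. Let $\epsilon_n>0$ and $\sum\epsilon_n=\infty$. For every $\eta>0$ there are infinitely many $n$ with*

$$|a_n-\bar a|\le\eta,\qquad a_{n+1}\ge a_n-\eta\epsilon_n.$$

*Proof.* Suppose not. Then there is $N$ such that, for $n\ge N$, we have $a_{n+1}\le a_n+\eta/2$, and $a_n\ge\bar a-\eta$ implies $a_{n+1}<a_n-\eta\epsilon_n$. Since $\sum\epsilon_n=\infty$, some $n\ge N$ has $a_n<\bar a-\eta$. By induction all later terms are at most $\bar a-\eta/2$, a contradiction. □

**Lemma 2.5** (Eilenberg's inequality; see [27, 2.10.25]). *Let $m\ge2$, $Y\subset\mathbb R^m$, and let $\Psi:Y\to\mathbb R^m$ be Lipschitz. With a constant $M$ depending only on $m$ and the Lipschitz constant,*

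$$\int^*_{\mathbb R^m}\mathcal H^2(\Psi^{-1}(e))\,d\mathcal H^{m-2}(e)\le M\,\mathcal H^m(Y).$$

Splitting $Y$ into bounded sets shows that $\{e:\mathcal H^2(\Psi^{-1}(e))>0\}$ has $\sigma$-finite $\mathcal H^{m-2}$ measure.

**Lemma 2.6** (see [25, 28]). *The following hold in a metric space.*

(1) *The cluster points of a relatively compact sequence whose successive distances tend to zero form a continuum.*

(2) *A sequence of continua in a compact set has a subsequence converging to a continuum in the Hausdorff metric.*

(3) *Every neighborhood of a point of a nondegenerate continuum contains a nondegenerate subcontinuum.*

## 3. Main Results

We first prove compactness of the orbits. We then deduce generic convergence and show that exceptions do occur.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $T_i:C\to C$ be nonexpansive, let $B:C\to H$ be monotone and $\kappa$-Lipschitz with $\kappa>0$, and suppose that $\Theta\neq\emptyset$. Let $G$ satisfy (G1)–(G3). Given $b,x_1\in H$ and $\mu_i\in(0,1)$, generate the sequences (1.5), where for some $\delta\in(0,1)$:*

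(i) *$\epsilon_n\in(0,1)$, $\epsilon_n\to0$, and $\sum\epsilon_n=\infty$;*

(ii) *$\alpha_n,\beta_n\in[0,1-\delta]$;*

(iii) *$r_n>0$ and $\epsilon_n/r_n^2\to0$;*

(iv) *$0<\kappa\lambda_n\le1-\delta$, and either $\epsilon_n/\lambda_n^2\to0$, or $B$ is inverse-strongly monotone and $\epsilon_n/\lambda_n\to0$.*

*Then the following statements hold.*

(a) *The sequence $\{x_n\}$ is relatively compact in norm, and its cluster points form a continuum $L\subset\Theta$. The differences $u_n-x_n$, $y_n-x_n$, and $k_n-x_n$ tend to zero.*

(b) *If $z\in\Theta$ satisfies $\langle Gx-b,x-z\rangle>0$ for all $x\in\Theta\setminus\{z\}$, then $x_n\to z$.*

(c) *In the gradient case, if $\varphi_b(S(b))$ has empty interior, then $\{\varphi_b(x_n)\}$ converges and $L\subset S(b)$.*

*Proof.* Replacing $f$ by $f+b/\gamma$, we may take $b=0$. The set $\Theta$ is closed and convex by Lemmas 2.1 and 2.2. Put

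$$v_n=P_C(u_n-\lambda_nBy_n),\qquad w_n=W_nk_n,\qquad\Delta_n(p)=\|x_n-p\|^2-\|w_n-p\|^2\quad(p\in\Theta).$$

The argument has seven steps.

**Step 1.** *There is a constant $M_0>0$ such that*

$$\|x_n-w_n\|^2\le M_0\Delta_n(p)\qquad\forall n\ge1,\ p\in\Theta.\tag{3.1}$$

The second inequality in (2.1) gives

$$
\begin{aligned}
\|v_n-p\|^2&\le\|u_n-p\|^2-\|u_n-v_n\|^2+2\lambda_n\langle By_n,p-v_n\rangle\\
&=\|u_n-p\|^2-\|u_n-y_n\|^2-\|y_n-v_n\|^2\\
&\quad+2\langle u_n-\lambda_nBy_n-y_n,v_n-y_n\rangle-2\lambda_n\langle By_n,y_n-p\rangle.
\end{aligned}
$$

By the first inequality in (2.1) and by (iv),

$$
\begin{aligned}
2\langle u_n-\lambda_nBy_n-y_n,v_n-y_n\rangle&\le2\lambda_n\langle Bu_n-By_n,v_n-y_n\rangle\\
&\le(1-\delta)\big(\|u_n-y_n\|^2+\|y_n-v_n\|^2\big).
\end{aligned}
$$

Also $\langle By_n,y_n-p\rangle\ge\langle Bp,y_n-p\rangle\ge0$. Convexity of the squared norm, the bound $1-\alpha_n\ge\delta$, and Lemmas 2.1 and 2.3 now yield

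$$
\begin{aligned}
\Delta_n(p)\ge{}&\|x_n-u_n\|^2+\delta^2\big(\|u_n-y_n\|^2+\|y_n-v_n\|^2\big)\\
&+2\delta\lambda_n\langle By_n,y_n-p\rangle+\sum_{i=1}^n\omega_i\|T_iU_{n,i+1}k_n-k_n\|^2,
\end{aligned}\tag{3.2}
$$

where every term is nonnegative. This proves (3.1), since

$$\|x_n-w_n\|\le\|x_n-u_n\|+\|u_n-y_n\|+\|y_n-v_n\|+\|T_1U_{n,2}k_n-k_n\|.$$

**Step 2.** *Suppose that, along a subsequence, $x_n\rightharpoonup w$ and $\Delta_n(p_n)=O(\epsilon_n)$ for some points $p_n\in\Theta$. Then $w\in\Theta$.*

All limits in this step are taken along that subsequence. By (3.2), the points $u_n,y_n,k_n$ lie within $O(\sqrt{\epsilon_n})$ of $x_n$. Hence they converge weakly to $w$, and $w\in C$. For fixed $i$ and $n>i$, (1.4) and (3.2) give

$$\|T_ik_n-k_n\|\le\|T_iU_{n,i+1}k_n-k_n\|+\mu_{i+1}\|T_{i+1}U_{n,i+2}k_n-k_n\|\to0.$$

Thus $T_iw=w$ by Lemma 2.2.

Fix $y\in C$. By (A2) and (iii),

$$F(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\to0.$$

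By (A4), $F(y,w)\le0$. As $y$ is arbitrary, $w\in EP(F)$.

If $\epsilon_n/\lambda_n^2\to0$, the definition of $y_n$ and (2.1) give

$$\langle By_n,y-y_n\rangle\ge-(\kappa+\lambda_n^{-1})\|u_n-y_n\|\,\|y-y_n\|\to0.$$

In the other case of (iv), let $B$ be $\beta$-inverse-strongly monotone. By (3.2), $\sigma_n:=\langle By_n,y_n-p_n\rangle\to0$. Moreover,

$$\sigma_n\ge\beta\|By_n-Bp_n\|^2+\langle Bp_n,y_n-p_n\rangle,$$

and both terms on the right are nonnegative. Since $\langle Bp_n,y-p_n\rangle\ge0$,

$$\langle By_n,y-y_n\rangle\ge-\sqrt{\sigma_n/\beta}\,\|y-y_n\|-\sigma_n\to0.$$

In both cases, monotonicity gives $\langle By,y-w\rangle=\lim\langle By,y-y_n\rangle\ge0$. Hence $w\in VI(C,B)$.

**Step 3.** *The sequence $\{x_n\}$ is bounded, and there is $M_1$ such that, for all $n$ and all $p\in\Theta$,*

$$
\begin{aligned}
\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-\frac\delta2\Delta_n(p)-2\epsilon_n\langle Gx_n,x_n-p\rangle\\
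&+M_1\epsilon_n^2(1+\|x_n\|+\|p\|)^2.
\end{aligned}\tag{3.3}
$$

Write $x_{n+1}=\bar x_n-\epsilon_ng_n$, where

$$\bar x_n=\beta_nx_n+(1-\beta_n)w_n,\qquad g_n=Gx_n+A(w_n-x_n).$$

By (ii), $\|\bar x_n-p\|^2\le\|x_n-p\|^2-\delta\Delta_n(p)$. Let $R=1+\|x_n\|+\|p\|$, so that $\|w_n-x_n\|\le2R$. By (G1) and (3.1), there is $M$, independent of $n$ and $p$, with $\|g_n\|\le MR$ and

$$
\begin{aligned}
|\langle g_n,\bar x_n-p\rangle-\langle Gx_n,x_n-p\rangle|&\le\big(\|g_n\|+\|A\|\|x_n-p\|\big)\|w_n-x_n\|\\
&\le MR\sqrt{\Delta_n(p)}.
\end{aligned}
$$

To obtain (3.3), expand $\|\bar x_n-p-\epsilon_ng_n\|^2$ and use

$$2\epsilon_nMR\sqrt{\Delta_n(p)}\le\frac\delta2\Delta_n(p)+\frac2\delta\epsilon_n^2M^2R^2.$$

Now fix $p$. By (G1) and (G2), $\langle Gx,x-p\rangle\ge\frac{c_0}2\|x-p\|^2-c_2$ on $H$ for some $c_2$. Thus, for some $c_3$ and all large $n$,

$$\|x_{n+1}-p\|^2\le(1-c_0\epsilon_n/2)\|x_n-p\|^2+c_3\epsilon_n.$$

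Boundedness follows by induction. With $M_2=\sup_n\|g_n\|<\infty$, we also obtain

$$\|x_{n+1}-p\|\le\|x_n-p\|+M_2\epsilon_n\qquad\forall p\in\Theta.\tag{3.4}$$

**Step 4.** *Statement (a) holds.*

No single point of $\Theta$ need attract the orbit, so we measure the distance to an increasing family of polytopes. Let $H_0$ be the closed span of $\{x_n\}$ and one point of $\Theta$. Choose a dense sequence $\{q_i\}$ in the separable set $\Theta\cap H_0$, and put

$$K_j=\operatorname{conv}\{q_1,\dots,q_j\},\qquad\rho_j=\limsup_{n\to\infty}d(x_n,K_j)^2.$$

The numbers $\rho_j$ decrease to some $\rho\ge0$. We show that $\rho=0$.

By (3.4), Lemma 2.4 applies to $a_n=d(x_n,K_j)^2$ for each $j$. Hence there are $n_1<n_2<\cdots$ such that $\xi_j=x_{n_j}$ and $p_j=P_{K_j}\xi_j$ satisfy

$$\big|\,\|\xi_j-p_j\|^2-\rho_j\big|\le\frac1j,\qquad d(x_{n_j+1},K_j)^2\ge\|\xi_j-p_j\|^2-\frac{\epsilon_{n_j}}j.\tag{3.5}$$

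The sequence $\{p_j\}\subset\Theta$ is bounded. Taking $p=p_j$ in (3.3) and using (3.5), we find

$$\frac{\delta\,\Delta_{n_j}(p_j)}{2\epsilon_{n_j}}+2\langle G\xi_j,\xi_j-p_j\rangle\le\frac1j+O(\epsilon_{n_j}).$$

The inner products are bounded and $\Delta_{n_j}(p_j)\ge0$, so

$$\Delta_{n_j}(p_j)=O(\epsilon_{n_j}),\qquad\limsup_j\langle G\xi_j,\xi_j-p_j\rangle\le0.\tag{3.6}$$

Restrict $j$ to a subsequence along which $\xi_j\rightharpoonup w$. By Step 2, $w\in\Theta\cap H_0$.

Fix $i$ and let $V=\operatorname{span}K_i$. Since $P_{K_i}=P_{K_i}P_V$ and $\dim V<\infty$, we have $P_{K_i}\xi_j\to P_{K_i}w$ in norm. For $j\ge i$, the point $P_{K_i}\xi_j$ belongs to $K_j$, so (2.1) gives

$$\|p_j-P_{K_i}\xi_j\|^2\le d(\xi_j,K_i)^2-\|\xi_j-p_j\|^2.$$

Therefore

$$\limsup_j\|p_j-w\|\le\sqrt{\rho_i-\rho}+d(w,K_i).$$

Letting $i\to\infty$ shows that $p_j\to w$. Now (3.6) and (G3) imply $\xi_j\to w$, and (3.5) gives $\rho=0$.

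Each $K_j$ is a compact subset of $\Theta$. It follows that $\{x_n\}$ is totally bounded and that $d_n:=d(x_n,\Theta)\to0$. Since $\Delta_n(P_\Theta x_n)\le d_n^2$, (3.2) shows that the three differences in (a) tend to zero.

Put $t_n=\sum_{i<n}\epsilon_i$. Iterating (3.4) with $p=P_\Theta x_n$ yields

$$\|x_{n'}-x_n\|\le2d_n+M_2(t_{n'}-t_n)\qquad(n'\ge n).\tag{3.7}$$

In particular $x_{n+1}-x_n\to0$, and $L$ is a continuum by Lemma 2.6(1).

**Step 5.** *Statement (b) holds.*

Apply Lemma 2.4 to $a_n=\|x_n-z\|^2$ and use (3.3). This gives a subsequence with

$$a_{n_j}\to\limsup_na_n,\qquad\limsup_j\langle Gx_{n_j},x_{n_j}-z\rangle\le0.$$

By (a), it has a cluster point $x\in\Theta$, and $\langle Gx,x-z\rangle\le0$. Thus $x=z$ and $\limsup_na_n=0$.

**Step 6.** *If $n_j\to\infty$ and $x_{n_j}\to x$, then the orbit after time $n_j$ converges, along a subsequence, to a Lipschitz curve $\zeta:[0,\infty)\to L$ with $\zeta(0)=x$. At every point $t>0$ of differentiability,*

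$$\langle\zeta'(t)+G\zeta(t),p-\zeta(t)\rangle\ge0\qquad\forall p\in\Theta.\tag{3.8}$$

To be precise, define $X_j(t)=x_n$ when $t_{n_j}+t\in[t_n,t_{n+1})$. By (3.7),

$$\|X_j(t)-X_j(s)\|\le M_2|t-s|+\sup_{n\ge n_j}(2d_n+M_2\epsilon_n).$$

All values lie in one compact set. A diagonal subsequence therefore converges at every rational $t\ge0$. By the last estimate it converges locally uniformly to an $M_2$-Lipschitz curve $\zeta$ in $L$.

Fix $p\in\Theta$ and $0\le s<t$. Sum (3.3) over the indices corresponding to $[s,t]$ and discard the terms $\Delta_n(p)$. The sum of $\epsilon_n^2$ over these indices is at most $(t-s+1)\sup_{n\ge n_j}\epsilon_n$, which tends to zero. By dominated convergence,

$$\|\zeta(t)-p\|^2-\|\zeta(s)-p\|^2\le-2\int_s^t\langle G\zeta(\tau),\zeta(\tau)-p\rangle\,d\tau.$$

Differentiation gives (3.8).

**Step 7.** *Statement (c) holds.*

Let $\zeta$ be a curve from Step 6. Being Lipschitz with values in a Hilbert space, it is differentiable almost everywhere and is the integral of its derivative. In (3.8), take $p=\zeta(t\pm s)$, divide by $s$, and let $s\downarrow0$. This gives $\langle\zeta'+G\zeta,\zeta'\rangle=0$ almost everywhere, so

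$$\varphi_0(\zeta(\tau))=\varphi_0(\zeta(0))-\int_0^\tau\|\zeta'(t)\|^2dt.$$

If the left side is at least $\varphi_0(\zeta(0))$, then $\zeta$ is constant on $[0,\tau]$. In view of (3.8),

$$\varphi_0(\zeta(\tau))\ge\varphi_0(\zeta(0))\ \text{ for some }\tau>0\quad\Longrightarrow\quad\zeta(0)\in S(0).\tag{3.9}$$

Suppose that $\{\varphi_0(x_n)\}$ does not converge. Choose $a<a'$ strictly between its lower and upper limits, with $a\notin\varphi_0(S(0))$. There are indices $n_j<n_j'$ with $n_j\to\infty$ and

$$\varphi_0(x_{n_j})\le a<\varphi_0(x_n)\quad(n_j<n\le n_j'),\qquad\varphi_0(x_{n_j'})\ge a'.$$

By (G1), $\varphi_0$ is Lipschitz on bounded sets. Hence (3.7) shows that $\varphi_0(x_{n_j})\to a$, and that $t_{n_j'}-t_{n_j}\ge\tau$ for some $\tau>0$ and all large $j$. Along a subsequence, Step 6 produces a curve with $\varphi_0(\zeta(0))=a\le\varphi_0(\zeta(\tau))$. By (3.9), $a\in\varphi_0(S(0))$, a contradiction.

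Thus $\{\varphi_0(x_n)\}$ converges, and $\varphi_0$ is constant on $L$. Every $x\in L$ is the initial point of a curve in $L$ as in Step 6. By (3.9), $x\in S(0)$. □

In the gradient case, define

$$
\begin{aligned}
Z_1&=\{b\in H:S(b)\text{ contains a nondegenerate continuum}\},\\
Z_2&=\{b\in H:\varphi_b(S(b))\text{ has an interior point}\}.
\end{aligned}\tag{3.10}
$$

These sets depend only on $\Theta$ and $G$. They do not depend on the mappings that describe $\Theta$, on the parameters, or on $x_1$. The following is our main theorem.

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $H$ is separable, that we are in the gradient case, and that (G4) holds.*

(a) *If $b\notin Z_1\cup Z_2$, then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, and $\{k_n\}$ converge strongly to a common point $z\in S(b)$, that is,*

$$z=P_\Theta(z-Az+\gamma f(z)+b).$$

*If only $b\notin Z_2$, then $d(x_n,S(b))\to0$.*

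(b) *The set $Z_1\cup Z_2$ is a meager $F_\sigma$ set, and it is null for every nondegenerate Gaussian measure on $H$.*

(c) *Suppose that one subspace $E$, of dimension $m$, serves in (G4) at all points of $\Theta$. Then, for every $b_0\in H$:*

- *$Z_1\cap(b_0+E)$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{m-1}$, and is empty if $m=0$;*
- *$Z_2\cap(b_0+E)$ has $\sigma$-finite $\mathcal H^{m-2}$ measure, and is empty if $m\le1$.*

*Proof.* If $b\notin Z_2$, Theorem 3.1 shows that the orbit is relatively compact and that $L$ is a continuum in $S(b)$. If also $b\notin Z_1$, then $L$ is a single point. This proves (a).

For a bounded closed convex set $D\subset\Theta$, define $Z_1(D)$ and $Z_2(D)$ as in (3.10), with $S(b)\cap D$ in place of $S(b)$.

**Step 1.** *Each set $S(b)\cap D$ is compact, and $Z_1(D)$ and $Z_2(D)$ are $F_\sigma$ sets.*

Let $b_j\to b$ and $\xi_j\in S(b_j)\cap D$. Along a subsequence, $\xi_j\rightharpoonup\xi\in D$, and

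$$\langle G\xi_j,\xi_j-\xi\rangle\le\langle b_j,\xi_j-\xi\rangle\to0.$$

By (G3), this subsequence converges in norm. By continuity, $\xi\in S(b)\cap D$. Consequently $\bigcup_{b\in Q}S(b)\cap D$ is compact for every compact $Q\subset H$.

It follows that, for each interval $J$, the set of $b$ with $J\subset\varphi_b(S(b)\cap D)$ is closed. By Lemma 2.6(2), so is the set of $b$ for which $S(b)\cap D$ contains a continuum of diameter at least $1/i$. Take the unions over nondegenerate rational intervals $J$ and over integers $i\ge1$.

**Step 2.** *There are countably many such sets $D_i$, with (2.2) valid on each, for which $Z_1=\bigcup_iZ_1(D_i)$ and $Z_2=\bigcup_iZ_2(D_i)$.*

By separability, the interiors of countably many balls $O_i$ from (G4) cover $\Theta$. Put $D_i=\Theta\cap O_i$. The first equality follows from Lemma 2.6(3). The second follows from Baire's theorem, since $\varphi_b(S(b))$ is the union of the compact sets $\varphi_b(S(b)\cap D_i)$.

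**Step 3.** *If (2.2) holds on $D$ and $\dim E=m$, then $Z_1(D)$ and $Z_2(D)$ have the properties stated in (c).*

Fix $b_0$ and consider

$$\Gamma=\{(x,e)\in D\times E:x\in S(b_0+e)\},\qquad\pi(x,e)=e+\ell P_Ex\in E.$$

Let $(x,e),(x',e')\in\Gamma$ have images $y,y'$ under $\pi$. Adding the two variational inequalities gives $\langle Gx-Gx',x-x'\rangle\le\langle e-e',x-x'\rangle$. With (2.2), this becomes $c\|x-x'\|^2\le\langle y-y',x-x'\rangle$. Hence

$$\|x-x'\|\le c^{-1}\|y-y'\|,\qquad\|e-e'\|\le(1+\ell/c)\|y-y'\|.$$

So $\pi$ is injective on $\Gamma$, and its inverse $(\chi,\Psi)$ is Lipschitz on $Y=\pi(\Gamma)\subset E$. By construction,

$$S(b_0+e)\cap D=\chi(\Psi^{-1}(e)).\tag{3.11}$$

If $m=0$, this set has at most one point and we are done. Let $m\ge1$ and identify $E$ with $\mathbb R^m$.

Suppose that $S(b_0+e)\cap D$ contains a nondegenerate continuum $Q$. Then $\pi(Q\times\{e\})$ is a nondegenerate continuum in $\Psi^{-1}(e)$. Some coordinate is nonconstant on it, and therefore takes a rational value. Thus $e\in\Psi(Y\cap\Pi)$, where $\Pi$ is one of the countably many hyperplanes on which a coordinate equals a given rational number. This proves the assertion about $Z_1(D)$.

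Next, let $b=b_0+e$ and $x,x'\in S(b)\cap D$. Since $D$ is convex, (2.2) gives

$$
\begin{aligned}
\varphi_b(x')-\varphi_b(x)&=\int_0^1\langle G(x+t(x'-x))-b,x'-x\rangle\,dt\\
&\ge\langle Gx-b,x'-x\rangle-\frac\ell2\|x'-x\|^2\ge-\frac\ell2\|x'-x\|^2.
\end{aligned}
$$

Exchanging $x$ and $x'$, we obtain

$$|\varphi_b(\chi(y))-\varphi_b(\chi(y'))|\le\frac{\ell}{2c^2}\|y-y'\|^2\qquad\forall y,y'\in\Psi^{-1}(e).\tag{3.12}$$

If $\mathcal H^2(\Psi^{-1}(e))=0$, this fiber has countable covers whose squared diameters have arbitrarily small sum. By (3.11) and (3.12), $\varphi_b(S(b)\cap D)$ is then Lebesgue null, and so $b\notin Z_2(D)$. For $m=1$ this applies to every $e$. For $m\ge2$, Lemma 2.5 shows that it applies outside a set of $\sigma$-finite $\mathcal H^{m-2}$ measure.

Together with Step 2, this proves (c).

**Step 4.** *Statement (b) holds.*

Let $\nu$ be a nondegenerate Gaussian measure. Choose an orthonormal basis of eigenvectors of its covariance, and let $E_N$ be the span of the first $N$ of them. Then $\nu$ is the product of an absolutely continuous measure on $E_N$ and a probability measure on $E_N^\perp$.

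Fix $D_i$, with data $E,c,\ell$. Since $\dim E<\infty$, the number $\theta_N=\|P_E(I-P_{E_N})\|$ can be made arbitrarily small, and

$$\|P_Ev\|^2\le2\|P_{E_N}v\|^2+2\theta_N^2\|v\|^2.$$

For a suitable $N$, (2.2) therefore holds on $D_i$ with data $E_N,c/2,2\ell$. By Step 3, the Borel set $Z_1(D_i)\cup Z_2(D_i)$ meets every translate of $E_N$ in a Lebesgue null set. By Fubini's theorem it is $\nu$-null.

Steps 1 and 2 now show that $Z_1\cup Z_2$ is a countable union of closed $\nu$-null sets. These are nowhere dense, because $\nu$ gives positive measure to every ball. □

If $\varphi_0$ is convex, then $Z_2=\emptyset$, and $Z_1$ consists of those $b$ for which (1.7) has more than one minimizer. The next theorem is a converse of Theorem 3.2(a) in this case.

**Theorem 3.3.** *Assume (G1)–(G3) and the gradient case, with $\varphi_0$ convex. Let $\Theta$ be any nonempty bounded closed convex set, and let $b\notin G(\Theta)$. Take $C=H$, $F=0$, $B=0$, and fix $x_1$, the weights $\mu_i$, and parameters satisfying (i)–(iv). Then there are metric projections $T_n$ with $\bigcap_n\operatorname{Fix}(T_n)=\Theta$ for which the cluster set of (1.5) is all of $S(b)$.*

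*Consequently, for such $b$, the scheme converges for all admissible data with solution set $\Theta$ if and only if $b\notin Z_1$.*

*Proof.* Here $S(b)$ is the nonempty set of minimizers of $\varphi_b$ on $\Theta$. It is compact by Step 1 of the preceding proof, which used neither (G4) nor separability. Let $\varphi^*$ be the minimum value, fix $z\in S(b)$, and put

$$g=Gz-b\neq0,\qquad l(x)=\langle g,x-z\rangle.$$

Then $l\ge0$ on $\Theta$ and $\varphi_b\ge\varphi^*+l$ on $H$. Hence $l=0$ on $S(b)$, and the affine minorant $\varphi^*+l$ touches $\varphi_b$ at every point of $S(b)$. So $\nabla\varphi_b=g$ on $S(b)$.

Choose $\{z_j\}\subset S(b)$ having every point of $S(b)$ as a cluster point. Set

$$\tau_j=1/j!,\qquad a_j=z_j-\tau_jg,\qquad C_j=\overline{\operatorname{conv}}\big(\Theta\cup\{a_i:i\ge j\}\big).$$

The sets $C_j$ are bounded and decreasing, and $C_j$ lies within distance $\tau_j\|g\|$ of $\Theta$. Thus $\bigcap_jC_j=\Theta$. By continuity of $G$ and compactness of $S(b)$,

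$$\varphi_b(a_j)=\varphi^*-\tau_j\|g\|^2+o(\tau_j).$$

Let $x$ minimize $\varphi_b$ on $C_j$. Since $C_{j+1}$ is weakly compact, we can write $x=sa_j+(1-s)y$ with $s\in[0,1]$ and $y\in C_{j+1}$. As $l\ge-\tau_{j+1}\|g\|^2$ on $C_{j+1}$,

$$-(s\tau_j+\tau_{j+1})\|g\|^2\le l(x)\le\varphi_b(a_j)-\varphi^*=-\tau_j\|g\|^2+o(\tau_j).$$

So $1-s\to0$, uniformly in the choice of $x$. Hence there are $\eta_j\to0$ such that all minimizers on $C_j$ lie within $\eta_j$ of $z_j$.

We now choose $0=N_0<N_1<\cdots$ and set $T_n=P_{C_j}$ for $N_{j-1}<n\le N_j$. Given $N_0,\dots,N_{j-1}$, provisionally put $T_n=P_{C_j}$ for all $n>N_{j-1}$. This family has common fixed point set $C_j$. By Theorem 3.1(a) and (c), its orbit approaches the set of minimizers on $C_j$. Choose $N_j>N_{j-1}$ with

$$\|x_{N_j+1}-z_j\|\le\eta_j+1/j.$$

The point $x_{N_j+1}$ depends on the family only through $T_1,\dots,T_{N_j}$, so later choices preserve this inequality. For the final family we thus have $S(b)\subset L$. The reverse inclusion is Theorem 3.1(c).

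If $b\in Z_1$, this orbit diverges. If $b\notin Z_1$, the convex set $S(b)$ is a singleton, and every admissible orbit converges by Theorem 3.1. □

We next recover the theorem of [8], and then give two settings in which (1.3) is no longer needed. In the corollaries, $F$, $B$, $\{T_i\}$, $\Theta$, and the parameters are as in Theorem 3.1.

**Corollary 3.4** (cf. [8, Theorem 3.1]). *Let $A$ be strongly positive, let $f$ be a contraction, and assume (1.3). Then, for every $b$, the sequences (1.5) converge strongly to the unique point of $S(b)$.*

*Proof.* The mapping $G$ is Lipschitz and $(\bar\gamma-\gamma\alpha)$-strongly monotone. Thus (G1)–(G3) hold, $S(b)$ is a singleton $\{z\}$, and $\langle Gx-b,x-z\rangle\ge(\bar\gamma-\gamma\alpha)\|x-z\|^2$ on $\Theta$. Apply Theorem 3.1(a) and (b). □

*Remark 3.5.* Condition (v) of [8, Theorem 3.1] requires both $\lambda_n/\beta>\tau>0$ and $\lambda_n\to0$, which is impossible. If $\lambda_n\to0$ is deleted, the remaining conditions imply (i)–(iv) with $\kappa=1/\beta$.

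If the lower bound is deleted instead, a restriction such as (iv) is needed. Indeed, take $C=H=\mathbb R$, $F=0$, $A=B=T_n=I$, $\gamma f\equiv1$, $b=0$, and $\lambda_n=o(\epsilon_n)$. Then $x_{n+1}=(1-\epsilon_n+o(\epsilon_n))x_n+\epsilon_n$, so $x_n\to1$, whereas $\Theta=\{0\}$.

We also take the weights $\mu_i$ positive, and we orient the inequality in (1.6) so that it agrees with the formula $z=P_\Theta(I-A+\gamma f)z$ of [8].

**Corollary 3.6.** *Let $H$ be separable, let $A$ be self-adjoint and strongly positive, and let $f=\nabla h$ satisfy $\|f(x)\|=o(\|x\|)$ as $\|x\|\to\infty$. Suppose that either*

(1) *$\dim H<\infty$ and $f$ is locally Lipschitz, or*

(2) *$f$ is of class $C^1$ and maps bounded sets to relatively compact sets.*

*Then Theorem 3.2(a) and (b) hold for every $\gamma>0$. In case (1), part (c) holds with $E=H$.*

*Proof.* In both cases $f$ maps bounded sets to relatively compact sets. Sublinear growth then gives (G1) and (G2). If $\xi_j\rightharpoonup\xi$, then $\langle f(\xi_j),\xi_j-\xi\rangle\to0$, so

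$$\bar\gamma\limsup_j\|\xi_j-\xi\|^2\le\limsup_j\langle G\xi_j,\xi_j-\xi\rangle.$$

This is (G3). In case (1), (G4) holds with $E=H$.

In case (2), $f'(x)$ is compact, being the derivative of a compact mapping. Choose a finite-dimensional $E$ with $\gamma\|f'(x)-P_Ef'(x)P_E\|\le\bar\gamma/4$. Choose also a ball about $x$ on which $\gamma\|f'(y)-f'(x)\|\le\bar\gamma/4$. On this ball,

$$\langle G'(y)v,v\rangle\ge\frac{\bar\gamma}2\|v\|^2-\gamma\|f'(x)\|\,\|P_Ev\|^2.$$

Integration along segments gives (2.2). □

**Corollary 3.7.** *Let $H$ be separable, and let $A$ be self-adjoint and strongly positive. Denote by $\bar\gamma_{\rm ess}$ the infimum of its essential spectrum, with $\inf\emptyset=\infty$. Let $f=\nabla h$ be $\alpha$-Lipschitz with $\|f(x)\|=o(\|x\|)$ as $\|x\|\to\infty$. If*

$$0<\gamma<\bar\gamma_{\rm ess}/\alpha,$$

*then all parts of Theorem 3.2 hold, where $m$ is the number of eigenvalues of $A$ not exceeding $\gamma\alpha$, counted with multiplicity.*

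*Proof.* Let $E$ be spanned by the corresponding eigenvectors. The spectrum below $\bar\gamma_{\rm ess}$ is discrete. Hence $\dim E=m<\infty$, and $A\ge(\gamma\alpha+c)I$ on $E^\perp$ for some $c>0$. Thus

$$\langle Av,v\rangle\ge(\gamma\alpha+c)\big(\|v\|^2-\|P_Ev\|^2\big).$$

So (2.2) holds on $H$ with $\ell=\gamma\alpha+c$, which gives (G3) and (G4). Conditions (G1) and (G2) follow from the Lipschitz and growth assumptions. □

Three examples mark the limits of these results.

*Example 3.8 (codimension one is attained).* Let $H$ be separable with $\dim H\ge2$, let $\|a\|=1$, and let $\Theta$ be the segment $[-a,a]$. Take $A=I$, $f=\frac12P_\Theta$, and $\gamma=2=\bar\gamma/\alpha$. Then $G=I-P_\Theta$ is the gradient of the convex function $\frac12d(\cdot,\Theta)^2$, and

$$\langle Gx-Gy,x-y\rangle\ge\|x-y\|^2-\langle x-y,a\rangle^2.$$

So (G1)–(G4) hold with any finite-dimensional $E$ containing $a$. Here $G(\Theta)=\{0\}$ and $Z_1=a^\perp$. For every nonzero $b$ in this hyperplane, Theorem 3.3 provides an orbit that clusters at the whole segment. Thus the exponent $m-1$ in Theorem 3.2(c) is optimal, and Corollary 3.4 fails at the endpoint of (1.3).

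*Example 3.9 (the gradient hypothesis cannot be deleted).* Let $C=H=\mathbb R^2$, identified with $\mathbb C$. Take $F=0$, $B=0$, $A=T_n=I$, and $\gamma f=(2+\mathrm i)P$, where $P$ projects onto the closed unit disc. Conditions (G1)–(G4) hold, and (1.5) reads $x_{n+1}=x_n-\epsilon_n(Gx_n-b)$.

Let $|b|<1$, $\epsilon_n\le1/4$, and $x_1=2$. Since $|Gx|\ge1$ for $|x|\ge1$, the only zero of $G-b$ is $z=-b/(1+\mathrm i)$. By (i), this is the only possible limit. Each step fixes $z$, and is injective because $G$ is $(1+\sqrt5)$-Lipschitz. Hence $x_n\ne z$ for all $n$. Inside the disc,

$$x_{n+1}-z=\big(1+(1+\mathrm i)\epsilon_n\big)(x_n-z),$$

so the distance to $z$ increases. The orbit therefore diverges for every $b$ in the open unit disc.

*Example 3.10 (condition (G3) cannot be deleted from Theorem 3.1).* Genel and Lindenstrauss [29] constructed a bounded closed convex set $C\subset\ell^2$, a nonexpansive $T:C\to C$, and $x_1\in C$ whose iterates under $(I+T)/2$ converge weakly but not strongly. Let $P$ project onto a closed ball containing $C$. Take $A=I$, $\gamma f=P$, $b=0$, $F=0$, $B=0$, $T_1=T$, and $T_i=I$ for $i\ge2$. Let $\mu_1=2/3$ and $\beta_n=1/4-\epsilon_n\ge0$. Then (G1) and (G2) hold, but (1.5) becomes $x_{n+1}=(x_n+Tx_n)/2$. This orbit is not relatively compact.

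*Remark 3.11.* The limit in Theorem 3.2 is a stationary point. We do not assert that it minimizes a nonconvex objective, and we give no rate. We also leave open whether $Z_2$ can be omitted from Theorem 3.2(a).

## 4. Application to an Optimization Problem

Let $\theta:C\to\mathbb R$ be convex and lower semicontinuous, with a nonempty set $\Theta$ of minimizers. We select among these minimizers by the possibly nonconvex criterion

$$\min_{x\in\Theta}\ \tfrac12\|x\|^2+\gamma\psi(\Lambda x)-\langle b,x\rangle.\tag{4.1}$$

Here $H$ is separable and $\Lambda$ is a compact linear operator from $H$ into a Hilbert space. The function $\psi$ has a bounded, $\alpha$-Lipschitz gradient, where $\alpha>0$ is arbitrary. An example is the robust loss $\psi(v)=\log(1+\|v-v_0\|^2)$ for an inverse problem with data $v_0$. Consider the iteration

$$
\begin{aligned}
u_n&=\operatorname*{argmin}_{y\in C}\Big\{\theta(y)+\tfrac12\|y-x_n\|^2\Big\},\\
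x_{n+1}&=(1-\epsilon_n)u_n+\epsilon_n\big(b-\gamma\Lambda^*\nabla\psi(\Lambda x_n)\big).
\end{aligned}\tag{4.2}
$$

**Theorem 4.1.** *In this setting, let $\gamma>0$. Let $E$ be spanned by the eigenvectors of $\Lambda^*\Lambda$ with eigenvalues at least $1/(\gamma\alpha)$, and put $m=\dim E$. There is a meager, Gaussian null set $Z\subset H$ with the following property. For all $b\notin Z$, all $x_1\in H$, and all $\{\epsilon_n\}$ satisfying (i), the sequences (4.2) converge strongly to a stationary point of (4.1). The set $Z$ is empty if $m=0$. Otherwise it has $\sigma$-finite $\mathcal H^{m-1}$ measure in every translate of $E$.*

*Proof.* The bifunction $F(x,y)=\theta(y)-\theta(x)$ satisfies (A1)–(A4), and $EP(F)=\Theta$. Take $B=0$, $A=T_i=I$, $f=-\Lambda^*\nabla\psi(\Lambda\,\cdot)$, $r_n=1$, $\lambda_n=1/2$, and $\alpha_n=\beta_n=0$. Then (1.5) is (4.2), and (ii)–(iv) hold with $\kappa=1$ and $\delta=1/2$.

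The mapping $f$ is a bounded continuous gradient, so (G1) and (G2) hold. Since $\Lambda$ is compact, $m$ is finite, and the norm $s$ of $\Lambda$ on $E^\perp$ satisfies $\gamma\alpha s^2<1$. With $v=x-y$,

$$\langle Gx-Gy,v\rangle\ge\|v\|^2-\gamma\alpha\|\Lambda v\|^2\ge(1-\gamma\alpha s^2)\|v\|^2-\gamma\alpha\|\Lambda\|^2\|P_Ev\|^2.$$

Thus (2.2) holds on $H$, and Theorem 3.2 applies with $Z=Z_1\cup Z_2$. □

The case $m=0$ corresponds to the range (1.3). For larger $\gamma$, problem (4.1) may have many stationary points, and Theorem 4.1 still gives convergence to one of them for $b\notin Z$, with no growth condition on $\theta$.
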